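# Reweighting a Sampled Ensemble Can Cause Linear Regret: The Sharp Constant for Fed-POE

Claude

*Autonomous unpublished manuscript*

## Abstract

A client that cannot run every stored model may draw a few of them from exponential weights and combine their predictions. The Fed-POE algorithm of Ghari and Shen draws $M$ of $D$ checkpoints and then weights them a second time. It was stated to have regret $O(\sqrt T)$. We show that this guarantee fails for every $M\ge2$, and we find its sharp replacement. For oblivious streams and losses in $[0,1]$ that are convex in the prediction, the limiting worst-case regret per step has supremum over $D$ equal to
$$c_M=(M-1)\,M^{-M/(M-1)}.$$
This constant is $1/4$ for $M=2$ and tends to $1$ as $M$ grows. The result holds for every learning rate with $\ln^2T/T\ll\eta\ll1/\ln^2T$, when checkpoints are stored during the first $o(T)$ steps. It extends to a family of combination rules that includes best-of-$M$ selection. For fixed $M$ and $D\ge2$ under the original $\sqrt T$ tuning, the $O(\sqrt T)$ guarantee survives exactly when $M=1$, $D=2$ or $M=D=3$.

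## 1 Introduction

In online federated learning, clients predict on streaming data while they fine-tune a shared model. A non-convex model can lose earlier knowledge during fine-tuning, so the server may keep checkpoints. A client can afford to run only a few of these at each step. It must decide which ones to download and how to combine them.

Fed-POE [1] uses one weight vector for both decisions. Each client draws $M$ checkpoints with probabilities proportional to their weights. It then combines them using the same weights, renormalized over the sample. Theorem 3 of [1] states personalized and global regret bounds that do not depend on $M$ and are of order $\sqrt T$ after tuning. It is natural to ask how much a larger $M$ improves them.

The present paper shows that, in the worst case, a larger $M$ does harm. Using the weights twice favors one heavy checkpoint over many light checkpoints of the same total weight, and a cyclic stream can exploit this preference indefinitely. The worst-case regret per step is as large as if the client always followed the *worst* of its $M$ checkpoints.

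The main difficulty is that the weights are random and the stream cannot observe them. For the usual learning rates and larger ones, importance-sampling noise destroys the weight configuration that the example needs. We show that a deterministic correction of size $O(\eta)$ to the losses turns this noise into a restoring force.

The contributions are as follows. All concern oblivious streams and losses in $[0,1]$ that are convex in the prediction.

- The bound of [1] becomes valid once $c_MT$ is added, up to a small change in its logarithmic term (Theorem 1).
- No constant smaller than $c_M$ works for all $D$. This holds for any learning rate with $\ln^2T/T\ll\eta\ll1/\ln^2T$ and any storing period $o(T)$ (Theorem 2).
- Under the same conditions, linear regret occurs for every combination rule whose shares have a non-uniform limit as the sampled weights separate. Plain averaging of the draws has no linear term (Theorems 1 and 2).
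- Under the tuning of [1], we determine all fixed pairs $(M,D)$ for which Fed-POE has sublinear regret (Theorem 3).

The convex results of [1] and its experimental findings are not affected.

## 2 Related Works

**Prediction with Limited Advice.** For $M=1$, checkpoint selection in Fed-POE is the loss-based form of Exp3 [2]. Seldin et al. [3] obtain regret $O(\sqrt{(D/M)T\ln D})$ by following one sampled expert and using the other queries only for exploration. Li et al. [4] use this sampling scheme in federated model selection. Saad and Blanchard [5] combine two sampled experts to obtain constant regret for exp-concave losses. Our lower bounds therefore concern the combination rule, and not the download budget.

**Integrability and Regret.** The need for a learning rule to derive from a potential goes back at least to Hart and Mas-Colell [6]. Soleymani, Farina and Jaillet [7] turn the curl of a deviation field into linear regret for gradient descent against that deviation. The loop argument in Theorem 3 applies this known idea. A small loop gives only an unspecified constant, and our use of it needs $\eta=O(T^{-1/2})$. Theorem 2 removes both limitations by a different construction.

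**Best-of-$M$ Sampling and Averaging Dynamics.** The number $c_M$ appears in Mroueh [8] as a bound on the total variation between a best-of-$M$ policy and its base policy. That is a one-step statement. We show that this discrepancy can be collected at almost every step, against a learner that keeps adapting. Diffusion limits of bandit algorithms are studied in [9]. Our horizons can be much longer than the diffusive time scale, so we use drift inequalities instead. One of them adapts the quadratic comparison function of Touri and Nedić [10].

## 3 Preliminaries

This section recalls Fed-POE, describes a wider class of combination rules, and gives an upper bound for them.

### 3.1 Online Prediction with Stored Models

At step $t\le T$, each client receives an input $x_t$, makes a prediction and observes a label $y_t$. The federated parameter $\theta_t$ and the local parameters start from a common value. They take gradient steps of a fixed size on a window of recent samples, with the federated step averaged over clients. The server stores $\theta_t$ at $D\ge2$ prescribed steps $t\le U$, which gives checkpoints $\rho_1,\dots,\rho_D$. In [1] these steps are equally spaced.

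Each client keeps weights $w_j$, initially $1$, and uses a learning rate $\eta$ (called $\eta_c$ in [1]). One step proceeds as follows.

1. Draw $J_1,\dots,J_M$ independently from $p_j\propto w_j$, among the checkpoints stored at earlier steps. Let $\xi_j$ indicate that $j$ is drawn at least once.
2. Form the ensemble
$$\tilde f_t=\frac{\sum_j\xi_jw_jf(x_t;\rho_j)}{\sum_j\xi_jw_j}.\tag{1}$$
3. Mix the local and federated predictions by two-expert exponential weights with rate $\eta$. Mix the result with $\tilde f_t$ in the same way, and output this mixture $\bar f_t$.
4. With $\ell_{j,t}=\mathcal L(f(x_t;\rho_j),y_t)$, update
$$w_j\leftarrow w_j\exp(-\eta\ell_{j,t}\xi_j/q_j),\qquad q_j=1-(1-p_j)^M.\tag{2}$$

Before the first checkpoint exists, $\tilde f_t$ may be any valid prediction. Let $\mathbb H$ consist of the checkpoints and the running local and federated models. The personalized regret of a client is
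$$R_T=\mathbb E\sum_{t=1}^T\mathcal L(\bar f_t,y_t)-\min_{h\in\mathbb H}\sum_{t=1}^T\mathcal L(h(x_t),y_t).$$
The global regret averages over clients and uses one common $h$. It is at most the average personalized regret, with equality when all clients see the same stream. Our examples use a common stream, so every result applies to both notions and to any number of clients.

We use the following assumptions.

**A1.** Predictions lie in a convex set on which $\mathcal L(\cdot,y)$ is convex with values in $[0,1]$.

**A2.** The streams are oblivious, that is, fixed before the first step.

**A3.** As $T\to\infty$, $U=o(T)$ and $\big(\eta+\frac1{\eta T}\big)\ln^2T\to0$.

Convexity in the prediction is also used in the proof of Theorem 3 of [1]. The model may be non-convex in its parameter. Assumption A3 covers the tuning $\eta=\Theta(T^{-1/2})$, $U=O(\sqrt T)$ of [1].

### 3.2 Combination Rules

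A *combination rule* replaces (1) by $\tilde f_t=\sum_{m=1}^M\lambda_mf(x_t;\rho_{J_m})$. The shares $\lambda_m$ form a probability vector determined by the draws and their weights. In Fed-POE, the share of a repeated checkpoint is split among its copies.

For a probability vector $\alpha\in\mathbb R^M$, put $\bar\alpha_r=\alpha_1+\dots+\alpha_r$ and $\bar\alpha_0=0$. With $N_u\sim\mathrm{Bin}(M,u)$, define
$$g_\alpha(u)=\mathbb E\,\bar\alpha_{N_u}-u,\qquad\Delta(\alpha)=\max_{0\le u\le1}|g_\alpha(u)|.$$
The coefficients of $g_\alpha$ in the Bernstein basis are $\bar\alpha_r-r/M$. Hence $\Delta(\alpha)=0$ exactly when $\alpha$ is uniform. For $\alpha^*=(1,0,\dots,0)$ and $M\ge2$,
$$\Delta(\alpha^*)=\max_u\big[1-(1-u)^M-u\big]=c_M.$$

A rule is *capped by* $\alpha$ if any $r$ of the draws always receive total share at most $\bar\alpha_r$. Every rule is capped by $\alpha^*$.

**Theorem 1.** *Under A1 and A2, a rule capped by $\alpha$ satisfies*
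$$R_T\le\Delta(\alpha)T+\frac{\ln(2D)}{\eta}+\frac\eta2(D+1)T+U.\tag{3}$$

The proof is in Appendix A. The bound stated in [1] is at most the last three terms of (3). Its proof uses the inequality $\mathbb E_t\mathcal L(\tilde f_t,y_t)\le\sum_jp_j\ell_{j,t}$, where $\mathbb E_t$ denotes expectation given the past. That inequality is false. For a linear loss with $M=D=2$, $p=(2/3,1/3)$ and $\ell=(1,0)$, the left side is $20/27$ and the right side is $18/27$.

This one-step error does not by itself imply large regret, because such errors may cancel over time. They do cancel when $D=2$. The next section determines how much of the error can accumulate.

## 4 Regret Lower Bounds

We first find the worst case over all numbers of checkpoints, and then treat each fixed number.

### 4.1 The Sharp Constant

A rule has *profile* $\alpha$ if for every $\delta>0$ there is $K>1$, independent of $D$ and $T$, with the following property. Whenever the drawn weights, sorted in decreasing order, have all consecutive ratios at least $K$, the shares in that order are within $\delta$ of $\alpha$ in $\ell_1$ distance. Fed-POE has profile $\alpha^*$.

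**Theorem 2.** *Fix $M\ge2$, a rule with profile $\alpha$, and $\varepsilon>0$. There is a number $D$ of checkpoints with the following property. For every tuning satisfying A3 and all sufficiently large $T$, some model and stream satisfying A1 and A2, with absolute loss on $[0,1]$, give*
$$R_T\ge(\Delta(\alpha)-\varepsilon)\,T.$$
*For $\alpha=\alpha^*$, the same holds with squared loss.*

The proof is in Appendix B. Let $R_T^{\max}(M,D)$ be the supremum of the regret of Fed-POE over instances satisfying A1 and A2. For $M\ge2$ and under A3, Theorems 1 and 2 give
$$\sup_D\ \liminf_{T\to\infty}\frac{R^{\max}_T(M,D)}T=\sup_D\ \limsup_{T\to\infty}\frac{R^{\max}_T(M,D)}T=c_M.$$
For fixed $D$, the bound stated in [1] is $o(T)$ under A3. Theorem 3 of [1] is therefore false for every $M\ge2$, and no learning rate in this range repairs it.

**The Construction.** The checkpoints form groups whose sizes grow geometrically. A window of high loss rotates through the groups, so that each checkpoint has average loss about $u$. At almost every step, the groups that recently entered the window carry total probability about $u$. The groups about to enter carry nearly all the rest.

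The groups that recently entered are smaller, so their members are individually much heavier. Fed-POE follows such a member whenever it draws one. It therefore pays about $1-(1-u)^M$ per step.

**Controlling the Noise.** Update (2) estimates losses without bias, but it biases the weights upward. For small $p_j$ that is still much larger than $\eta$, the bias is about $\eta^2\ell_j^2\sum_lw_l/(2M)$ per step. This amount does not depend on $w_j$. We add a small loss that cancels it exactly at the planned weight. A group below its planned mass then gains, and a group above it loses. Lemma 2 makes this precise.

### 4.2 A Fixed Number of Checkpoints

The number $D$ in Theorem 2 is independent of $T$, but it is very large. Linear regret already occurs with three or four checkpoints.

**Theorem 3.** *Fix $M\ge1$ and $D\ge2$, and let $\eta=\Theta(T^{-1/2})$ and $U=O(\sqrt T)$. Then*
$$R_T^{\max}(M,D)=\begin{cases}O(\sqrt T)&\text{if }M=1,\ \text{or }D=2,\ \text{or }M=D=3,\\ \Theta(T)&\text{otherwise.}\end{cases}$$

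The proof is in Appendix C. The exceptional pairs are those for which the expected shares form a gradient field in the log-weights.

## 5 Examples

Table 1 lists rules for which Theorems 1 and 2 match.

*Table 1: Supremum over $D$ of the limiting worst-case regret per step, for $M\ge2$ under A1–A3.*

| Rule | Constant |
|---|---|
| Fed-POE | $c_M$ |
| Follow the heaviest draw | $c_M$ |
| $\lambda_m\propto w_{J_m}^{\beta}$ for a fixed $\beta\ne0$ | $c_M$ |
| Average the $h$ heaviest draws | $\max_u\big[\mathbb E\min(N_u,h)/h-u\big]$ |
| Average all $M$ draws, counting repeats | $0$ |

For $\beta<0$ the profile is $(0,\dots,0,1)$, which also has $\Delta=c_M$. Thus an arbitrarily small power tilt has the same worst case as the most extreme one. For the values $M=4,8,16$ used in the experiments of [1], $c_M$ is about $0.47$, $0.65$ and $0.78$.

## 6 Conclusions

Under A1–A3, the worst-case regret per step of Fed-POE, taken over all numbers of checkpoints, is asymptotically $c_M$. No rule that combines the same draws can do worse. Replacing (1) by the plain average of the draws removes the linear term at no extra cost. Our examples use purpose-built non-convex models and make no claim about typical data. The exact constant for a given pair $(M,D)$ with linear regret remains open.

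## A Proof of Theorem 1

Throughout the appendices we use
$$p_j\le q_j\le Mp_j,\qquad\frac1{q_j}\le\frac1{Mp_j}+1.\tag{4}$$
The last inequality follows from $(1-p)^M\le1/(1+Mp)$.

The model parameters do not depend on the draws, so by A2 all $\ell_{j,t}$ are deterministic. Fix $t>U$ and let $u(z)=\sum_jp_j\mathbf 1\{\ell_{j,t}>z\}$. The number of draws with loss above $z$ has law $\mathrm{Bin}(M,u(z))$. Convexity and the cap give
$$\mathbb E_t\mathcal L(\tilde f_t,y_t)\le\int_0^1\mathbb E_t\sum_m\lambda_m\mathbf 1\{\ell_{J_m,t}>z\}\,dz\le\int_0^1\big(u(z)+\Delta(\alpha)\big)dz=\langle p_t,\ell_t\rangle+\Delta(\alpha).$$

Let $W_t=\sum_jw_{j,t}$. From $e^{-x}\le1-x+x^2/2$ for $x\ge0$, and from (4),
$$\mathbb E_t\ln(W_{t+1}/W_t)\le-\eta\langle p_t,\ell_t\rangle+\eta^2D/2.$$
Also $W_{U+1}\le D$ and $\mathbb E\ln W_{T+1}\ge\mathbb E\ln w_{j,T+1}\ge-\eta\sum_{t\le T}\ell_{j,t}$. Summing over $t>U$ and charging $1$ for each earlier step yields
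$$\mathbb E\sum_t\mathcal L(\tilde f_t,y_t)-\sum_t\ell_{j,t}\le\Delta(\alpha)T+U+\frac{\ln D}\eta+\frac{\eta DT}2.$$

The same potential argument with exact losses shows that each two-expert mixture has regret at most $\ln2/\eta+\eta T/2$ to either input. Adding this once proves (3) against each checkpoint. Against the local and federated models the regret is at most $\ln4/\eta+\eta T$, which is covered by (3) because $D\ge2$. ∎

## B Proof of Theorem 2

### B.1 Realizing a Loss Table

**Lemma 1.** *Let $\mathcal L$ be absolute or squared loss on $[0,1]$, and let $\ell_{j,t}\in[0,1]$ be given for $j\le D$ and $t\le T-2U$. There is a model, smooth in a scalar parameter, and a common stream with labels $0$ such that:*

- *all checkpoint weights equal $1$ after step $2U$;*
- *at step $2U+t$, checkpoint $j$ has loss $\ell_{j,t}$, and the output has loss at least that of the checkpoint ensemble.*

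*Proof.* Take $x_t=t$. Let $\mu>0$ be the coefficient of each sample gradient in a parameter update, and put $\vartheta_t=\theta_1+(t-1)\mu$.

For $t\le2U$, choose $f(t;\cdot)$ to be a smooth bump with values in $[0,1]$, supported within $\mu/2$ of $\vartheta_t$, whose loss has derivative $-1$ at $\vartheta_t$. Older samples have zero gradient there. By induction, the local and federated parameters equal $\vartheta_t$ for $t\le2U+1$. Previously stored checkpoints have loss $0$ during these steps, so their weights stay at $1$.

For each later step, choose a smooth $[0,1]$-valued function that has the prescribed losses at the distinct points $\rho_j$ and equals $1$ near $\vartheta_{2U+1}$. The running parameters then stop moving, and both running models predict $1$. Hence $\bar f_t\ge\tilde f_t$, and $\mathcal L(\cdot,0)$ is increasing. ∎

The first $2U$ steps change the regret by at most $2U=o(T)$. It therefore suffices to bound the regret of $\tilde f_t$ on a loss table, starting from unit weights. In the rest of this appendix we write $T$ for $T-2U$, which preserves the condition on $\eta$. We write $\operatorname{avg}$ for $T^{-1}\sum_{t\le T}$.

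### B.2 Steering the Weights with an Oblivious Stream

Fix positive integers $k,d_1,\dots,d_k$ and constants $\gamma\in(0,1/2)$ and $\kappa>0$. Split the checkpoints into groups $\mathbb G_a$ of size $nd_a$, and let $a(j)$ be the group of $j$. Given deterministic *planned losses* $m_{a,t}\in[\gamma,1-\gamma]$, define
$$v_{a,t}=e^{-\eta\sum_{t'<t}m_{a,t'}},\qquad P_{a,t}=\frac{d_av_{a,t}}{\sum_bd_bv_{b,t}},\qquad r_{a,t}=\frac{P_{a,t}}{nd_a}.$$
Thus $P_{a,t}$ is the planned probability of a group, and $r_{a,t}$ is that of one member. Give every member of $\mathbb G_a$ the actual loss
$$\ell_{a,t}=m_{a,t}+\frac{s_{a,t}}\eta,\qquad s_{a,t}=\frac{\eta^2m_{a,t}^2}{2Mr_{a,t}}.\tag{5}$$
For $\sigma\in(0,1)$, call $j$ *atypical* at step $t$ if $p_{j,t}/r_{a(j),t}\notin[\sigma,1/\sigma]$.

**Lemma 2.** *Suppose that $\eta$ satisfies A3 and that $P_{a,t}\ge\kappa$ for all $a,t$. There is $C$, depending only on $M,k,(d_a),\gamma,\kappa$, such that for each fixed $n\ge C$, as $T\to\infty$,*
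$$\operatorname{avg}\mathbb E\sum_a|p_t(\mathbb G_a)-P_{a,t}|\le\frac C{\sqrt n}+o(1),\tag{6}$$
$$\operatorname{avg}\mathbb E\,p_t(\text{atypical})\le\sigma\Big(5+\frac8{\gamma^2}\sum_a\operatorname{avg}\frac1{P_{a,t}}\Big)+\frac C{\sqrt n}+o(1).\tag{7}$$

*Proof.* Except in Step 2, constants written $c$, $O(\cdot)$ or $\asymp$ do not depend on $n$. Those in $O_n(\cdot)$ may. We drop the index $t$ and use a superscript $+$ for step $t+1$.

We have $s_-\le s_a\le s_+$ with $s_\pm\asymp n\eta^2$. For large $T$, it follows that $n\eta\le1$, $s_+\le1/2$ and $\ell_a\in[\gamma,1]$. Define
$$Y_j=\frac{w_j}{v_{a(j)}},\qquad X_a=\frac1{nd_a}\sum_{j\in\mathbb G_a}Y_j,\qquad\bar X=\sum_aP_aX_a.$$
All of these equal $1$ initially. They satisfy
$$p_j=r_{a(j)}Y_j/\bar X,\qquad p(\mathbb G_a)=P_aX_a/\bar X.$$
In particular $X_a\le\bar X/\kappa$ and $Y_j=O_n(\bar X)$. Put $\chi_j=\min(1,\eta/q_j)$ and $\chi=\sum_j\chi_j$, so that $\eta\le\chi\le D$.

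**Step 1: one-step estimates.** Fix $j\in\mathbb G_a$ and put $x=\eta\ell_a=\eta m_a+s_a$. Then $Y_j^+=Y_je^{\eta m_a-x\xi_j/q_j}$. With $\varphi(y)=e^{-y}-1+y$ and $h\in\{1,2\}$,
$$\mathbb E_t(Y_j^+)^h=Y_j^h\,e^{h\eta m_a}\big(1-hx+q_j\varphi(hx/q_j)\big).$$
The three ingredients of this expression satisfy
$$e^{h\eta m_a}(1-hx)=1-hs_a+O(\eta^2)+O_n(\eta^3),$$
$$q_j\varphi(hx/q_j)=\frac{h^2x^2}{2q_j}\big(1+O(\chi_j)\big),$$
$$\frac{x^2Y_j}{2q_j}=s_a\bar X\big(1+O_n(\eta)\big)+O(\eta^2)Y_j.$$
The second estimate uses $\max(0,y^2/2-y^3/6)\le\varphi(y)\le y^2/2$. The third uses (4) and (5). Consequently,
$$\mathbb E_tY_j^+=(1-s_a)Y_j+s_a\bar X+O(\eta^2)Y_j+O_n(\eta^2\chi)\bar X,\tag{8}$$
$$\mathbb E_t(Y_j^+)^2=(1-2s_a)Y_j^2+4s_aY_j\bar X+O(\eta^2)Y_j^2+O_n(\eta^2\chi)\bar X^2.\tag{9}$$

From $1-e^{-y}\le y$ we also have $|(Y_j^+)^h-Y_j^h|\le O(\eta)Y_j^h(1+\xi_j/q_j)$. Since $Y_j/q_j\le\bar X/r_a$ and $\sum_j\xi_j\le M$, this gives
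$$|X_a^+-X_a|=O(\eta)\bar X,\qquad\mathbb E_t|(Y_j^+)^2-Y_j^2|=O(\eta)Y_j^2.\tag{10}$$

**Step 2: individual weights rarely collapse.** We prove
$$\operatorname{avg}\mathbb E\chi\to0.\tag{11}$$
All constants in this step may depend on $n$. Fix $j$, and put $\Sigma=\sum_lY_l$ and $z=\ln(\Sigma/Y_j)\ge0$. Then $q_j=O(e^{-z})$ and
$$z^+-z=\ln(\Sigma^+/\Sigma)-\eta m_a+x\xi_j/q_j.$$
By (10) the logarithm is $O(\eta)$ in absolute value. By (8) its conditional mean is at most $O(\eta^2)$. Hence $\mathbb E_t(z^+-z)\le O(\eta^2)$, and Markov's inequality gives
$$\Pr(z_t>T)\le(\ln D)/T+O(\eta^2)=o(1)\tag{12}$$
uniformly in $t\le T$. Moreover, there is a constant $q_0>0$ such that $q_j\le q_0$ and $\xi_j=1$ imply $z^+-z\ge h_0$, where $h_0=\gamma\eta/(2q_j)$.

Let $g(z)=(1+z)^{1-1/\ln T}$. This function is concave with $0<g'\le1$. The gap $b(z,h)=g(z)+g'(z)h-g(z+h)$ is nonnegative, and it increases in $h\ge0$. For $z\le T$ and $0\le y\le1+z$, we have $|g''(z+y)|\ge c/((1+z)\ln T)$. Since $b(z,h)=\int_0^h(h-y)|g''(z+y)|\,dy$, it follows for $z\le T$ that
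$$q_j\,b(z,h_0)\ge\frac{c\eta}{\ln T}\min\Big(1,\frac\eta{q_j(1+z)}\Big)\ge\frac{c\,\eta\chi_j}{3\ln^2T}.$$
The last inequality is immediate if $1+z\le3\ln T$. Otherwise $q_j(1+z)=O((1+z)e^{-z})\le1/T\le\eta$ for large $T$, so the minimum equals $1$.

We conclude that, with a smaller $c$,
$$\mathbb E_tg(z^+)\le g(z)+O(\eta^2)-\frac{c\,\eta\chi_j}{\ln^2T}\mathbf 1\{z\le T,\ q_j\le q_0\}.$$
Summing over $t$ gives
$$\operatorname{avg}\mathbb E\big[\chi_j\mathbf 1\{z\le T,\ q_j\le q_0\}\big]=O\Big(\Big(\frac1{\eta T}+\eta\Big)\ln^2T\Big)=o(1).$$
When $q_j>q_0$, we have $\chi_j\le\eta/q_0$. Together with (12), this proves (11).

**Step 3: the group means stay close together.** Let $A=A_t$ be the deterministic stochastic matrix given by
$$(Ay)_a=(1-s_a)y_a+s_a\sum_bP_by_b.$$
Define probability vectors backward in time by $\nu_{T+1}=(1/k,\dots,1/k)$ and $\nu_t=A_t^\top\nu_{t+1}$. Since $\nu_a\ge(1-s_a)\nu_a^++\kappa s_-$, induction gives $\nu_a\ge\min(1/k,\kappa s_-/s_+)\ge c$.

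Put $Z=\langle\nu,X\rangle=\langle\nu^+,AX\rangle$, so that $Z\asymp\bar X\asymp\max_aX_a$. By (8) and (10),
$$\|X^+-AX\|=O(\eta)Z,\qquad\|\mathbb E_tX^+-AX\|=\big(O(\eta^2)+O_n(\eta^2\chi)\big)Z.\tag{13}$$
Define
$$F_\nu(y)=\sum_a\nu_a\Big(\frac{y_a}{\langle\nu,y\rangle}-1\Big)^2,\qquad H=\sum_a\Big(\frac{X_a}{\bar X}-1\Big)^2.$$
Write $u_a=X_a/Z-1$ and $\bar u=\sum_bP_bu_b$. Then
$$\big((1-s_a)u_a+s_a\bar u\big)^2=(1-s_a)u_a^2+s_a\bar u^2-s_a(1-s_a)(u_a-\bar u)^2.$$
Multiply by $\nu_a^+$, sum over $a$, and use $\bar u^2\le\sum_bP_bu_b^2$. The result is
$$F_{\nu^+}(AX)\le F_\nu(X)-cn\eta^2H.$$

On the segment from $AX$ to $X^+$, the first and second derivatives of $F_{\nu^+}$ are $O(1/Z)$ and $O(1/Z^2)$. Taylor's formula and (13) give
$$\mathbb E_tF_{\nu^+}(X^+)\le F_\nu(X)-cn\eta^2H+O(\eta^2)+O_n(\eta^2\chi).$$
This potential is nonnegative and starts at $0$. Summing and applying (11) yields
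$$\operatorname{avg}\mathbb EH\le O(1/n)+o(1).\tag{14}$$
Since $\sum_a|p(\mathbb G_a)-P_a|\le\sqrt H$, Jensen's inequality proves (6).

**Step 4: the variance within a group is bounded on average.** Fix $a$ and put
$$S=\frac1{nd_a}\sum_{j\in\mathbb G_a}Y_j^2-X_a^2,\qquad G_a=S/Z^2.$$
Then $0\le G_a=O_n(1)$, and $G_a=0$ initially. From (8), (9) and $\mathbb E_t(X_a^+)^2\ge(\mathbb E_tX_a^+)^2$,
$$\mathbb E_tS^+\le(1-2s_a)S+2s_aX_a\bar X+O(\eta^2)(S+Z^2)+O_n(\eta^2\chi)Z^2.$$
By (10), $\mathbb E_t|S^+-S|=O(\eta)(S+Z^2)$.

Write $Z^+=Z(1+\zeta)$. By (13), $|\zeta|=O(\eta)$ and $|\mathbb E_t\zeta|=O(\eta^2)+O_n(\eta^2\chi)$. Expand $(1+\zeta)^{-2}=1-2\zeta+O(\eta^2)$ and split $S^+\zeta=S\zeta+(S^+-S)\zeta$. As $X_a\bar X/Z^2\le1+O(\sqrt H)$, we obtain
$$\mathbb E_tG_a^+\le(1-2s_a)G_a+2s_a\big(1+O(\sqrt H)\big)+O(\eta^2)(G_a+1)+O_n(\eta^2\chi).$$
For $n\ge C$, the term $O(\eta^2)G_a$ is at most $s_aG_a$. Summing and using (11) and (14) gives
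$$\operatorname{avg}\,s_{a,t}\mathbb EG_{a,t}\le2\operatorname{avg}s_{a,t}+n\eta^2\big(O(n^{-1/2})+o(1)\big).$$
The ratio of $s_{a,t}$ to $n\eta^2d_a/(2M)$ equals $m_{a,t}^2/P_{a,t}$, which lies in $[\gamma^2,1/P_{a,t}]$. Hence
$$\operatorname{avg}\mathbb EG_a\le\frac2{\gamma^2}\operatorname{avg}\frac1{P_{a,t}}+O(n^{-1/2})+o(1).\tag{15}$$

**Step 5: atypical checkpoints.** Since $\sum_jr_{a(j)}=1$, the checkpoints with $p_j<\sigma r_{a(j)}$ have total probability at most $\sigma$. Those with $p_j>r_{a(j)}/\sigma$ have total probability at most
$$\sigma\sum_j\frac{p_j^2}{r_{a(j)}}=\sigma\sum_aP_a\frac{G_aZ^2+X_a^2}{\bar X^2}.$$
If $H\le1$, then $X_a\le2\bar X$ and $Z\le2\bar X$, so this is at most $4\sigma(1+\sum_aG_a)$. Finally, $\Pr(H>1)\le\mathbb EH$. Inequalities (14) and (15) now give (7). ∎

### B.3 The Rotating Window

Fix $u\in(0,1)$ and a small $\delta>0$, and set $\gamma=\delta$. We construct a table on which the regret per step is at least $g_\alpha(u)-O_M(\delta)$.

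**Planned probabilities.** Let $\Pi$ be a large integer and let $k=\Pi^2$. Define
$$\psi(x)=\min\big(ux,-(1-u)x\big)\quad\text{on }I=[-(1-u)\Pi,\ u\Pi).$$
Its $\Pi$-periodic extension is continuous. For $\tau\ge0$, let $x_a(\tau)\in I$ be congruent to $\tau-a/\Pi$ modulo $\Pi$. Put
$$P_a(\tau)\propto e^{\psi(x_a(\tau))},\qquad\mathbb F_+=\{a:0\le x_a\le\sqrt\Pi\},\qquad\mathbb F_-=\{a:-\sqrt\Pi\le x_a<0\}.$$
The $x_a$ form a grid of spacing $1/\Pi$. As $\Pi\to\infty$, the sums $\Pi^{-1}\sum e^{\psi(x_a)}$ over $\mathbb F_+$, over $\mathbb F_-$ and over the remaining groups tend to $1/(1-u)$, $1/u$ and $0$, uniformly in $\tau$. We may therefore fix $\Pi$ so that, for every $\tau$,
$$|P(\mathbb F_+)-u|\le\delta,\qquad P(\mathbb F_+\cup\mathbb F_-)\ge1-\delta,\qquad\max_aP_a\le\delta.\tag{16}$$
We also require $4/\sqrt\Pi\le\delta$ and $\sqrt\Pi+1<\min(u,1-u)\Pi$. Every $P_a(\tau)$ is at least $\kappa_0=e^{-\Pi}/k$.

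**Group sizes.** Let $K$ be the profile threshold for accuracy $\delta$. Set
$$\sigma=\frac\delta{6+8k/(\gamma^2\kappa_0)},\qquad B=\Big\lceil\frac K{\sigma^2\kappa_0}\Big\rceil,\qquad d_a=B^a.$$

**Planned losses.** Put $b_a=\ln d_a-\psi(x_a(0))$. Then $0\le b_a\le b^*$, where $b^*=k\ln B+\Pi$. For the first $L=\lceil b^*/((1-2\gamma)\eta)\rceil$ steps, take $m_{a,t}=\gamma+b_a/(\eta L)$. Note that $L=o(T)$.

For $t>L$, put $\tau_t=(1-2\gamma)\eta(t-L-1)$ and
$$m_{a,t}=\gamma+(1-2\gamma)u-\frac{\psi(x_a(\tau_{t+1}))-\psi(x_a(\tau_t))}\eta.\tag{17}$$
The slopes of $\psi$ are $u$ and $-(1-u)$, so all planned losses lie in $[\gamma,1-\gamma]$. For $t>L$ we have $P_{a,t}=P_a(\tau_t)$, and $m_{a,t}=1-\gamma$ for $a\in\mathbb F_+$. At all steps, $P_{a,t}\ge\kappa:=e^{-b^*}/k$.

Apply Lemma 2 with a fixed $n\ge C$ such that $C/\sqrt n\le\delta$. This fixes $D=n\sum_ad_a$ independently of $T$ and $\eta$. Since $L=o(T)$, we have $\operatorname{avg}1/P_{a,t}\le1/\kappa_0+o(1)$. The right sides of (6) and (7) are therefore at most $3\delta$ for large $T$.

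**Loss of the checkpoints.** The differences in (17) telescope, and the correction in (5) is $o(1)$. Every checkpoint thus has average loss at most $u+\delta+o(1)$.

**Loss of the ensemble.** Call $t>L$ *regular* if $\tau_t\bmod\Pi$ lies in $[2\sqrt\Pi,\Pi-2\sqrt\Pi]$. Since $\eta\to0$ and $\eta T\to\infty$, all but a fraction $\delta+o(1)$ of the steps are regular.

At a regular step, each $a\in\mathbb F_+\cup\mathbb F_-$ satisfies $x_a=(\tau_t\bmod\Pi)-a/\Pi$. Indeed, the two sides are congruent modulo $\Pi$ and differ by less than $\Pi$. Hence every index in $\mathbb F_+$ is smaller than every index in $\mathbb F_-$.

Combine (6), (7) and (16), coupling the group of each draw with a draw from $P_t$. Outside events whose time-averaged probability is $O_M(\delta)$, the following all hold:

- the step is regular and no draw is atypical;
- the draws lie in distinct groups of $\mathbb F_+\cup\mathbb F_-$;
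- the number of draws in $\mathbb F_+$ equals a variable $N_u\sim\mathrm{Bin}(M,u)$.

On this event, draws $J,J'$ in groups $a<b$ satisfy
$$\frac{w_J}{w_{J'}}\ge\sigma^2\frac{r_a}{r_b}\ge\sigma^2\kappa_0B\ge K.$$
The profile therefore applies, and the draws in $\mathbb F_+$ are the $N_u$ heaviest. They receive total share at least $\bar\alpha_{N_u}-\delta$, and each has loss at least $1-\delta$. Absolute loss with label $0$ is linear on $[0,1]$. The ensemble thus has average expected loss at least $\mathbb E\bar\alpha_{N_u}-O_M(\delta)$, and its regret per step is at least $g_\alpha(u)-O_M(\delta)$.

**The opposite sign.** Repeat the construction with $d_a=B^{k+1-a}$. The draws in $\mathbb F_+$ are now the lightest, and their share is at least $1-\bar\alpha_{M-N_u}-\delta$. The regret per step is then at least $-g_\alpha(1-u)-O_M(\delta)$. Since $g_\alpha(0)=g_\alpha(1)=0$, a suitable $u\in(0,1)$ and one of the two orders give $\Delta(\alpha)-O_M(\delta)$.

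**Squared loss.** Let $\alpha=\alpha^*$ and use the first order. On the event above, $N_u\ge1$ implies $\tilde f_t\ge(1-\delta)\sqrt{1-\delta}$, so the loss is at least $1-3\delta$. The same bound follows.

Taking $\delta$ small and applying Lemma 1 proves the theorem. ∎

## C Proof of Theorem 3

Let $\pi_j(w)$ be the expected coefficient of checkpoint $j$ in (1). It is smooth for positive weights and invariant under scaling of $w$. It also satisfies $\pi_j\le q_j$. Put $W=\sum_jw_j$ and
$$\omega=\sum_j\pi_j\,d\ln w_j=d\ln W+\sum_j\frac{\pi_j}{p_j}\,dp_j.$$

**The exceptional pairs.** The case $M=1$ follows from Theorem 1. In the other two cases, listing the possible sets of drawn checkpoints gives
$$\frac{\pi_j}{p_j}=\begin{cases}p_j^{M-1}+(1-p_1^M-p_2^M),&D=2,\\ 3p_j-2p_j^2+6p_1p_2p_3,&M=D=3.\end{cases}$$
Both expressions have the form $\Psi'(p_j)$, for a polynomial $\Psi$, plus a term common to all $j$. Because $\sum_j\pi_j=1$, the common term equals $1-\sum_lp_l\Psi'(p_l)$. It follows that
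$$\Phi(w)=\ln W+\sum_j\Psi(p_j)\quad\text{satisfies}\quad\frac{\partial\Phi}{\partial w_j}=\frac{\pi_j}{w_j}.$$

The Hessian of $\Phi$ is $O(W^{-2})$, and (2) gives $\|w^+-w\|_1\le\eta MW$. Taylor's formula and $e^{-x}-1\le-x+x^2/2$ yield, for $t>U$,
$$\mathbb E_t\Phi(w^+)-\Phi(w)\le-\eta\langle\pi,\ell_t\rangle+\frac{\eta^2}2\sum_j\frac{\pi_j}{q_j}+O(\eta^2)=-\eta\langle\pi,\ell_t\rangle+O(\eta^2).$$
The difference $\Phi-\ln W$ is bounded, and convexity gives $\mathbb E_t\mathcal L(\tilde f_t,y_t)\le\langle\pi,\ell_t\rangle$. Summing as in Appendix A gives $R_T=O(U+1/\eta+\eta T)=O(\sqrt T)$.

**In all other cases, $\omega$ is not closed.** First let $D=3$ and $M\notin\{1,3\}$. Take $w=(1,x,y)$ and put $p=x/(1+x)$. At $y=0$, the expected coefficient of checkpoint $2$ is
$$Q_M=p+p^M(1-p)-p(1-p)^M.$$
Conditioning on the number of draws of checkpoint $3$ gives
$$\partial_y\pi_2(x,0)=\frac M{1+x}(Q_{M-1}-Q_M)=\frac{Mp^2(1-p)^2}{1+x}\big(p^{M-3}-(1-p)^{M-3}\big).$$
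This is nonzero for $x\ne1$. On the other hand, $\pi_3$ is $y^2$ times a function that is smooth near $y=0$. Thus $y\,\partial_y\pi_2\ne x\,\partial_x\pi_3$ for small $y>0$, so $\omega$ is not closed.

Next let $M=3$ and $D=4$. Then
$$\frac{\pi_j}{p_j}=3p_j-2p_j^2+6\sum_{\mathbb S\ni j,\ |\mathbb S|=3}\frac{\prod_{l\in\mathbb S}p_l}{\sum_{l\in\mathbb S}p_l}.$$
Put $E=\prod_lp_l$ and $F=\prod_l(1-p_l)$. Index each triple by its missing element. Up to an exact form, $\omega$ then equals
$$-6E\sum_l\frac{dp_l}{p_l(1-p_l)}=-6\,dE+6E\,d\ln F.$$
Hence $d\omega=6\,dE\wedge d\ln F$. On the simplex, this vanishes only where the vectors $(1/p_l)_l$, $(1/(1-p_l))_l$ and $(1)_l$ are linearly dependent. Such a dependence makes every $p_l$ a root of one nonzero polynomial of degree at most two. So $d\omega\ne0$ wherever $p$ has three distinct coordinates.

In both cases, Stokes' theorem gives a piecewise smooth loop in the log-weights with $\oint\omega\ne0$. For larger $D$, hold the extra weights at a sufficiently small constant. By continuity, the integral remains nonzero.

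**A loop gives linear regret.** Orient the loop so that $\oint\omega=-\Lambda<0$. Let $y(\tau)$ start at $0$, travel to the loop, and then traverse it with period $\Pi$, always with $\|y'\|_\infty\le1/2$. Fix $\sigma,\delta\in(0,1/2)$ and put $T_0=\lfloor\delta T\rfloor$. Use Lemma 1 with absolute loss and the table
$$\ell_{j,t}=\frac12-\frac{y_j(\eta t)-y_j(\eta(t-1))}\eta\quad(t\le T_0),\qquad\ell_{j,t}=0\quad(t>T_0).$$
Then
$$\ln w_{j,t+1}=-\eta t/2+y_j(\eta t)+\Xi_{j,t},$$
where $\Xi_j$ is a martingale with increments $\eta\ell_{j,t}(1-\xi_j/q_j)$.

Stop $\Xi$ when $\|\Xi\|_\infty$ first exceeds $\sigma$. Until then, every $q_j$ is bounded below by a constant that depends only on the path and $D$. Chebyshev's inequality for the stopped martingale bounds the probability of stopping by step $T_0$ by $O(\eta^2T_0/\sigma^2)=O(\delta/\sigma^2)$.

Since $\pi$ is locally Lipschitz in the log-weights, $\mathbb E\pi(w_t)$ is within $O(\sigma+\delta/\sigma^2)$ of $\pi(e^{y(\eta(t-1))})$. Comparing the Riemann sum with the line integral gives
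$$\sum_{t\le T_0}\mathbb E\langle\pi(w_t),\ell_t\rangle\ge T_0\Big(\frac12+\frac\Lambda\Pi-O(\sigma+\delta/\sigma^2)-o(1)\Big).$$
Every checkpoint has total loss $T_0/2+O(1/\eta)$ on the table. Choosing $\sigma$ small, and then $\delta$ small, gives $R_T=\Omega(T)$. The bound $R_T\le T$ follows from A1. ∎
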